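# On the Capacity of a Class of Diamond Relay Channels with Conferencing Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a half-duplex diamond relay channel over a finite field. The two relays suffer a common uniform interference and additive noise of full support, and the second hop consists of an adder and two private links. We show that conferencing can remove the noise without decoding the message, and that its cost is governed by the communication needed to generate a secret key. This gives a new scheme and an upper bound valid for any number of rounds. For binary alphabets, the two meet if the total conferencing rate covers the noise entropy, or if one relay can forward its whole observation. The same holds for every field when conferencing runs only from the relay with the weaker link. The resulting capacity can lie strictly below the cut-set bound. In the binary case we also find all conferencing rate pairs that achieve full cooperation. With a pure adder as the second hop, the decode-and-forward scheme of Huang, Jiang, and Cui needs more conferencing by a factor that is unbounded as the noise vanishes, and their compress-and-forward schemes never achieve full cooperation.

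## I. Introduction

In the diamond relay channel [2], a source reaches its destination only through two relays. The capacity is unknown in general. Kang and Ulukus [3] found it for a class with one noiseless relay. Aleksic, Razaghi, and Yu [4] solved a related modulo-sum relay channel, in which the relay observes only a noisy copy of the interference. In both cases the capacity can be smaller than the cut-set bound. Stronger upper bounds for conditionally independent relay observations appear in [5], [6], and structured codes for correlated Gaussian noises appear in [7]. None of these models has conferencing between the relays.

Conferencing has been studied for encoders in [10] and for decoders in [11], [12]. Huang, Jiang, and Cui [1] applied it to the half-duplex diamond channel. For the discrete memoryless case, they gave a decode-and-forward (DF) scheme and three compress-and-forward (CF) schemes. They proved that DF achieves the full-cooperation bound when each relay can describe its observation losslessly to the other, and noted that this condition is only sufficient. Later work on conferencing relays [13], [14] treats a first hop made of bit pipes. For the three-node relay channel, the least link rate for full cooperation is known under symmetry or rank conditions [8], [9], again with conditionally independent observations and a one-way link.

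In this paper, we exhibit a class of channels on which one can say exactly how far the results of [1] can be improved. The first hop is $Y_1=X+S+Z$, $Y_2=S$ over $\mathbb F_q$, with $S$ uniform and $Z$ of full support. The second hop is an adder in parallel with two private links. Let $\lambda$ be the time fraction of the first hop. Our main results for this class are the following:

1) We derive an upper bound that holds for any number of conferencing rounds. It rests on the fact that, given the message, any good code must remove dependence between the relay observations at least at the message rate.

2) We give a share-and-forward (SF) scheme, in which the relays confer to obtain noiseless additive shares of the message.

3) We obtain the capacity if $q=2$, or if conferencing runs only from the relay with the weaker link. In both cases it suffices that the total conferencing rate be at least $\lambda H(Z)$, or that the stronger relay be able to forward its whole observation. This extends the uniform-interference case of [4] to conferencing.

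4) For $q=2$ and $Z\sim\mathrm{Bern}(p)$, we find the exact region of conferencing rates that achieve full cooperation. With a pure adder, it is $C_{12}+C_{21}\ge\lambda^*h(p)$, where $\lambda^*$ is the optimal time fraction. The sufficient condition of [1] asks for $\lambda^*$ in each direction.

The scheme combines nested linear codes [20] with the computation of sums by linear codes [18], [19]. The converse uses the tradeoff between key rate and communication studied in [15]–[17]. For $q=2$ it needs the statement, conjectured by Liu, Cuff, and Verdú [17], that interaction does not improve this tradeoff. That statement is only a tool here, and we include a proof to keep the paper self-contained.

Section II gives the model. Section III contains the bounds, the capacity results, and the comparison with [1]. Section IV gives numerical values, and Section V concludes the paper.

We use the following notation: $\log$ is to base 2; $h$ is the binary entropy function, with $h^{-1}$ taking values in $[0,1/2]$; $p*d=p(1-d)+d(1-p)$; $\overline\lambda=1-\lambda$; and $x^+=\max\{x,0\}$. Boldface denotes sequences and matrices.

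## II. Assumptions and System Model

The first hop is the memoryless broadcast channel

$$Y_1=X+S+Z,\qquad Y_2=S \tag{1}$$

over $\mathbb F_q$. Here $S$ is uniform and $Z$ is independent of $S$. We assume that $Z$ has full support and is not uniform, and we put $I_0=\log q-H(Z)$. Any channel $Y_i=a_iX+S+Z_i$ with $a_1\ne a_2$ takes the form (1) after relabeling. Each $Y_i$ alone is independent of $X$. The map $(Y_1,Y_2)\mapsto(-Y_2,-Y_1)$ preserves the channel, so the two relays play symmetric roles.

In the second hop, relay $i$ sends $X_i=(V_i,X_i')$, and the destination receives

$$Y=(V_1+V_2+N_0,\; X_1'+N_1,\; X_2'+N_2). \tag{2}$$

The noises $N_j\in\mathbb F_q^{m_j}$, $m_j\ge0$, are independent and have arbitrary distributions. The three components have capacities $L_j=m_j\log q-H(N_j)$, and we assume $L=L_0+L_1+L_2>0$. We call the second hop a *pure adder* if $L_1=L_2=0$. By symmetry, we label the relays so that $L_2\le L_1$. Define

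$$F_0=\overline\lambda L_0,\qquad F_i=\overline\lambda(L_0+L_i),\ i=1,2,\qquad F=\overline\lambda L. \tag{3}$$

A code of length $n$ sends a uniform message $W$ of rate $R$ over $n_1=\lfloor\lambda n\rfloor$ uses of (1). The relays then confer over out-of-band links, in a number of rounds that may grow with $n$. Each conferencing message has a fixed length and depends on the sender's observation and on the earlier messages. Relay $i$ sends at most $nC_{i,3-i}$ bits in total. Finally, the relays use (2) for $n_2=n-n_1$ symbols. The model of [1] is the case of one round.

We write $C_\Sigma=C_{12}+C_{21}$. The capacity under vanishing average error probability is $\mathcal C(\lambda)$, and $\mathcal C=\sup_{0<\lambda<1}\mathcal C(\lambda)$. The full-cooperation bound of [1, Theorem 3.1] and its optimal time fraction are

$$C_{\rm upper}=\frac{I_0L}{I_0+L},\qquad \lambda^*=\frac{L}{I_0+L}. \tag{4}$$

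Our bounds involve two functions of the noise. Let $A$ be uniform on $\mathbb F_q$ and $B=A+Z$. For a finite random variable $U$, put

$$\kappa(U)=I(A;B)-I(A;B|U),\qquad \iota(U)=I(U;A|B)+I(U;B|A). \tag{5}$$

The chain rule gives

$$\kappa(U)=I(U;A)+I(U;B)-I(U;A,B),\qquad \kappa(U)+\iota(U)=I(U;A,B). \tag{6}$$

We say that $U$ has *product form* if $p(u|a,b)=f(u,a)g(u,b)$ for some nonnegative $f,g$. For $r\le I_0$, define

$$\begin{aligned}\Gamma(r)&=\min\{\iota(U):\ \kappa(U)\ge r,\ U\text{ has product form}\},\\ \Gamma_1(r)&=\min\{\iota(U):\ \kappa(U)\ge r,\ U-A-B\text{ is a Markov chain}\}.\end{aligned} \tag{7}$$

The function $\Gamma_1(r)$ is the one-way communication rate needed for a secret key of rate $r$ [15].

In both cases the admissible posteriors $p(a,b|u)$ form a compact set. By Carathéodory's theorem, the pairs $(\kappa,\iota)$ form a compact convex set. Hence the minima exist, and both functions are convex, continuous, and nondecreasing. Taking $U=A$ shows that $\Gamma\le\Gamma_1\le H(Z)$. Since $Z$ has full support, $B$ is a degraded version of $A$ erased with some positive probability, so $\Gamma_1(r)>0$ for $r>0$.

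## III. Capacity Upper Bound and Achievable Rates

### *A. Capacity Upper Bound*

We need the following single-letterization, which uses the standard auxiliary variable of interactive source coding [21], [17].

*Lemma 3.1:* Let $(\mathbf A,\mathbf B)$ consist of $m$ independent copies of $(A,B)$, and let $\Pi$ have product form with respect to $(\mathbf A,\mathbf B)$. With (5) evaluated on the sequences,

$$\iota(\Pi)\ge m\,\Gamma\big(\kappa(\Pi)/m\big).$$

If $\Pi-\mathbf A-\mathbf B$ is a Markov chain, the same holds with $\Gamma_1$.

*Proof:* See Appendix A. ■

*Theorem 3.1:* With any number of conferencing rounds, every achievable rate satisfies

$$R\le\min\{\lambda I_0,\ F,\ F_1+C_{12},\ F_2+C_{21}\}, \tag{8}$$

$$\lambda\Gamma(R/\lambda)+(R-F_2)+(R-F_1)^+\le C_\Sigma. \tag{9}$$

If $C_{12}=0$, then (9) holds with $\Gamma_1$ in place of $\Gamma$.

*Proof:* Inequality (8) is the cut-set bound, since $I(X;Y_i)=0$. To prove (9), let $T$ be the conferencing transcript, and put

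$$M_i=(\mathbf V_i+\mathbf N_0,\ \mathbf X_i'+\mathbf N_i),\qquad \Pi=(T,M_2).$$

We may regard $M_2$ as one more message, generated by relay 2 with private randomness. Thus $\Pi$ is the transcript of a protocol on $(\mathbf Y_1,\mathbf Y_2)$, and it has product form. Since $I(\mathbf X_i;M_i)\le n_2(L_0+L_i)$, we have

$$I(\Pi;\mathbf Y_1,\mathbf Y_2)\le n(C_\Sigma+F_2)+o(n). \tag{10}$$

If a message $J$ is generated from $\mathbf Y_1$ and the past transcript $P$, then

$$I(\mathbf Y_1;\mathbf Y_2|P,J)\le I(\mathbf Y_1,J;\mathbf Y_2|P)=I(\mathbf Y_1;\mathbf Y_2|P).$$

The same holds for messages of relay 2. By induction,

$$\kappa_0:=I(\mathbf Y_1;\mathbf Y_2)-I(\mathbf Y_1;\mathbf Y_2|\Pi)\ge0. \tag{11}$$

Next, let $b_i=I(W;\Pi,\mathbf Y_i)$. The output $\mathbf Y$ is a function of $(T,\mathbf Y_i,M_{3-i})$ and the independent noise $\mathbf N_i$. Fano's inequality therefore gives $I(W;T,\mathbf Y_i,M_{3-i})\ge nR-o(n)$ for $i=1,2$. As $I(W;M_1|T,\mathbf Y_2)\le I(\mathbf X_1;M_1)$, we obtain

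$$b_1\ge nR-o(n),\qquad b_2\ge n(R-F_1)^+-o(n). \tag{12}$$

Given $W=w$, the pair $(\mathbf Y_2,\mathbf Y_1-\mathbf x(w))$ consists of $n_1$ independent copies of $(A,B)$. Let $\bar\kappa$ and $\bar\iota$ be the averages over $w$ of $\kappa(\Pi)$ and $\iota(\Pi)$ for this pair. Each $\mathbf Y_i$ is independent of $W$, and $W-(\mathbf Y_1,\mathbf Y_2)-\Pi$ is a Markov chain. Hence

$$\begin{aligned}I(\Pi;\mathbf Y_i|W)&=I(\Pi;\mathbf Y_i)+b_i-I(W;\Pi),\\ I(\Pi;\mathbf Y_1,\mathbf Y_2|W)&=I(\Pi;\mathbf Y_1,\mathbf Y_2)-I(W;\Pi).\end{aligned}$$

Substituting into (6) gives

$$\bar\kappa=b_1+b_2-I(W;\Pi)+\kappa_0,\qquad \bar\iota=I(\Pi;\mathbf Y_1,\mathbf Y_2)-b_1-b_2-\kappa_0. \tag{13}$$

Since $b_2\ge I(W;\Pi)$, relations (10)–(13) yield

$$\bar\kappa\ge nR-o(n),\qquad \bar\iota\le n\big[C_\Sigma+F_2-R-(R-F_1)^+\big]+o(n).$$

Lemma 3.1 and Jensen's inequality give $\bar\iota\ge n_1\Gamma(\bar\kappa/n_1)$. Letting $n\to\infty$ proves (9). If $C_{12}=0$, then $\Pi$ is generated from $\mathbf Y_2$ alone, and the second part of Lemma 3.1 applies. ■

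### *B. SF Achievable Rate*

**Main idea:** The source uses a linear code. Relay 2 quantizes $\mathbf S$ to a word $\hat{\mathbf S}$ of a larger linear code, and tells relay 1 which coset of the source's code contains $\hat{\mathbf S}$. Relay 1 then removes the channel noise and the quantization error together, and obtains $\mathbf X+\hat{\mathbf S}$. The relays now hold additive shares of the message, and each share is only as long as the message.

*Lemma 3.2:* Let $0<\delta<r\le I_0$. For all large $m$, there is a linear encoder that sends $W\in\mathbb F_q^k$ over $m$ uses of (1), with $m(r-\delta)\le k\log q\le mr$, such that each of the following can be done with error probability at most $\delta$:

(a) After one message of at most $m(\Gamma_1(r)+\delta)$ bits from relay 2 to relay 1, the relays compute $K_1,K_2\in\mathbb F_q^k$ with $K_1+K_2=W$.

(b) Without conferencing, the relays compute $K_1\in\mathbb F_q^m$ and $K_2\in\mathbb F_q^{k'}\times\{0\}^{m-k'}$ such that $K_1+K_2$ determines $W$. Here $0\le (k'/m)\log q-r-\Gamma_1(r)\le\delta$.

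*Proof:* See Appendix B. ■

For the second hop, suppose that relay $i$ holds a vector $K_i$ of rate $\alpha$ and a vector $J_i$ of rate $\beta_i$.

*Lemma 3.3:* The destination can recover $(K_1+K_2,J_1,J_2)$ at rates $(1-\epsilon)(\alpha,\beta_1,\beta_2)$, for any $\epsilon>0$, if

$$\alpha+\beta_i\le F_i,\ i=1,2,\qquad \alpha+\beta_1+\beta_2\le F. \tag{14}$$

*Proof:* Linear codes achieve the capacity of each component of (2), with an error probability that does not depend on the message. If both relays use the same code on the adder, the destination decodes the sum of their messages [19].

Send a part of $K_1+K_2$ of rate $\alpha_0=\min\{\alpha,F_0\}$ in this way. Relay $i$ sends its remaining data over its private link, which leaves an overflow

$$o_i=(\alpha-\alpha_0+\beta_i-F_i+F_0)^+.$$

If $\alpha\ge F_0$, then $o_1=o_2=0$. Otherwise, (14) and $F_1+F_2=F+F_0$ give $o_1+o_2\le F_0-\alpha$. The overflows then fit into the rest of the adder by time division. ■

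*Theorem 3.2:* A rate $R>0$ satisfying (8) is achievable with at most two rounds if

$$\lambda\Gamma_1(R/\lambda)+(R-F_2)^++(R-F_1)^+\le C_\Sigma. \tag{15}$$

If $F_1\ge\lambda\log q$, then (15) can be relaxed to

$$\lambda\Gamma_1(R/\lambda)+(R-F_2)+(R-F_1)^+\le C_\Sigma. \tag{16}$$

*Proof:* Let $r=R/\lambda$. We use only a fraction $1-\epsilon$ of the first slot, and take $\delta$ small relative to $\epsilon$. Since $\Gamma_1(r)>0$, this absorbs the $\delta$ terms of Lemma 3.2, and we omit them below.

Assume (15), and let $\beta_i=(R-F_{3-i})^+$. By (8), we have $\beta_1+\beta_2\le R$ and $c_i:=C_{i,3-i}-\beta_{3-i}\ge0$. By (15), $c_1+c_2\ge\lambda\Gamma_1(r)$. Split the first slot in the ratio $c_1:c_2$, and apply Lemma 3.2(a) on part $i$ with relay $i$ as the sender. This is the first round. It leaves the relays with shares of rate $R$.

Choose two disjoint parts of the message, of rates $\beta_1$ and $\beta_2$. In the second round, relay $3-i$ sends its share of part $i$ to relay $i$, which recovers that part. The remaining shares have rate $\alpha=R-\beta_1-\beta_2$. Since $\alpha+\beta_i=\min\{R,F_i\}$ and $R\le F$, Lemma 3.3 applies.

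Now assume (16) and $F_1\ge\lambda\log q$. If (15) fails, then $R<F_2$ and $\theta:=C_\Sigma/(\lambda\Gamma_1(r))<1$. Use Lemma 3.2(a) on a fraction $\theta$ of the slot, split in the ratio $C_{12}:C_{21}$, and Lemma 3.2(b) on the rest. The sums to be delivered have rate

$$\alpha=R+(1-\theta)\lambda\Gamma_1(r)\le F_2,$$

by (16). The other coordinates in (b) come from relay 1 alone. Thus $\beta_2=0$ and $\alpha+\beta_1\le\lambda\log q\le F_1$, and Lemma 3.3 applies again. ■

*Remark 3.1:* The second round is empty if $R\le F_2$, which always holds for a pure adder. In that case the scheme fits the one-round model of [1].

### *C. Capacity Results*

For the binary case we use the following evaluation of $\Gamma$. The corresponding statement on interactive key generation was conjectured in [17], and its endpoint $r=I_0$ is due to Tyagi [16].

*Lemma 3.4:* Let $q=2$ and $Z\sim\mathrm{Bern}(p)$, $0<p<1/2$. For $0\le d\le1/2$ and $r=1-h(p*d)$,

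$$\Gamma(r)=\Gamma_1(r)=h(p*d)-h(d). \tag{17}$$

*Proof:* See Appendix C. ■

When $q=2$, we take $p<1/2$ without loss of generality. Let $R^*(\lambda)$ be the largest $R$ that satisfies (8) and (16).

*Theorem 3.3:* Suppose that $q=2$ or $C_{12}=0$. Then $\mathcal C(\lambda)\le R^*(\lambda)$, with equality under any one of the following conditions:

(i) $C_\Sigma\ge\lambda H(Z)$;

(ii) $F_1\ge\lambda\log q$;

(iii) $R^*(\lambda)\ge F_2$.

*Proof:* The upper bound follows from Theorem 3.1 and Lemma 3.4. Under (ii), Theorem 3.2 achieves it directly. Under (iii), conditions (15) and (16) coincide at $R^*(\lambda)$. If (i) holds and (iii) fails, both positive parts in (15) vanish, and (15) follows from $\Gamma_1\le H(Z)$. ■

*Corollary 3.1:* Suppose that $q=2$ or $C_{12}=0$. Then $\mathcal C=\sup_\lambda R^*(\lambda)$ if $C_\Sigma\ge H(Z)$, or if

$$L_0+L_1\ge(L_0+L_2+\log q)\,\frac{\log q}{I_0}. \tag{18}$$

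*Proof:* In the first case, (i) holds for every $\lambda$. In the second, let $\ell=L_0+L_2$. If $\ell=0$, then (iii) always holds. Otherwise, let $\lambda_0=\ell/(\ell+\log q)$. At $\lambda_0$ we have $F_2=\lambda_0\log q$, so $R^*(\lambda_0)=\lambda_0I_0$. It suffices to consider $\lambda$ with $R^*(\lambda)\ge\lambda_0I_0$. If (iii) fails at such a $\lambda$, then $F_2>\lambda_0I_0$. By (18), $F_1=F_2(L_0+L_1)/\ell>\log q$, so (ii) holds. ■

*Remark 3.2:* For $q=2$ and $F_1\ge\lambda$, Theorem 3.3 gives, at all conferencing rates,

$$\mathcal C(\lambda)=\min\left\{F_2+C_{21},\ \lambda\, G\!\left(\frac{F_2+C_{12}+C_{21}}{\lambda}\right)\right\}, \tag{19}$$

where $G(x)=1-h\big(p*h^{-1}((1-x)^+)\big)$. Without conferencing, this is the formula of [4] for uniform interference. The cut-set bound here is $\min\{F_2+C_{21},\lambda I_0\}$, which does not involve $C_{12}$. Yet until that bound is reached, a bit sent to the weaker relay raises the capacity as much as a bit sent from that relay to the destination.

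We now turn to the conferencing rates needed for full cooperation.

*Theorem 3.4:* Let $q=2$. For every second hop (2), and with any number of rounds allowed, $\mathcal C=C_{\rm upper}$ if and only if

$$C_{12}\ge\overline{\lambda^*}L_2,\qquad C_{21}\ge\overline{\lambda^*}L_1,\qquad C_\Sigma\ge\lambda^*h(p)+\overline{\lambda^*}(L_1+L_2). \tag{20}$$

For general $q$, these conditions are sufficient with $H(Z)$ in place of $h(p)$.

*Proof:* At $\lambda=\lambda^*$ we have $C_{\rm upper}=\lambda^*I_0=F\ge F_1\ge F_2$. With $R=F$, conditions (8) and (15) follow from (20) and $\Gamma_1\le H(Z)$. This proves sufficiency.

Conversely, if $\mathcal C(\lambda_j)\to C_{\rm upper}$, then (8) forces $\lambda_j\to\lambda^*$. Passing to the limit in (8) and (9), and using $\Gamma(I_0)=h(p)$, gives (20). ■

*Remark 3.3:* For $q=2$, Corollary 3.2 of [1] asks for $C_{12}=C_{21}=\lambda^*$. The sum threshold in (20) equals $\lambda^*-\overline{\lambda^*}L_0$. It is therefore half of that total when there is no adder, and a fraction $h(p)/2$ of it for a pure adder.

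### *D. Comparison with the DF and CF Schemes*

The gap in Remark 3.3 cannot be closed by a better evaluation of the rates in [1]. We consider all four rates given there for discrete memoryless channels.

*Theorem 3.5:* Let $q=2$ and $\rho=1-2p$. The DF rate of [1, Theorem 3.2] is at most $\rho^2C_\Sigma$. At time fraction $\lambda$, each of the three CF rates of [1, Theorems 3.3–3.5] is at most $\min\{\lambda I_0,\rho^2F\}$.

*Proof:* Let $\tilde X=X+Z=Y_1+Y_2$. We first show that, for any law of $X$ and any Markov chain $X-\tilde X-V$,

$$I(X;V)\le\rho^2I(\tilde X;V). \tag{21}$$

This is trivial if $X$ is constant. Otherwise, we use the fact that the relative-entropy contraction coefficient of a channel is the supremum, over input laws, of the squared maximal correlation [24]. Every nondegenerate input to the channel from $\tilde X$ to $X$ gives a table $(p_{ab})$ with $p_{00}p_{11}/(p_{01}p_{10})=((1-p)/p)^2$. By Cauchy–Schwarz, its correlation is at most

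$$\frac{p_{00}p_{11}-p_{01}p_{10}}{(\sqrt{p_{00}p_{11}}+\sqrt{p_{01}p_{10}})^2}=\rho.$$

This proves (21).

The DF rate is at most $\lambda\sum_i I(X;\hat Y_i,Y_{3-i})$, where $\hat Y_i$ is generated from $Y_i$ and $\lambda I(Y_i;\hat Y_i|Y_{3-i})\le C_{i,3-i}$ [1, (6), (7)]. We have $I(\tilde X;\hat Y_i,Y_{3-i})=I(Y_i;\hat Y_i|Y_{3-i})$, so (21) gives the first claim.

Each CF rate equals $\lambda I(X;\hat Y_1,\hat Y_2)$ for a pair generated from $(Y_1,Y_2)$ with $\lambda I(\hat Y_1,\hat Y_2;Y_1,Y_2)\le F$ [1, (19), (29), (34)]. Data processing and (21) give the second claim. ■

*Remark 3.4:* It follows that the CF schemes never achieve $C_{\rm upper}$, and that DF needs $C_\Sigma\ge C_{\rm upper}/\rho^2$. For a pure adder, this exceeds the true threshold by the factor $(1-h(p))/(\rho^2h(p))$, which tends to infinity as $p\to0$.

*Remark 3.5:* The loss in rate can approach a factor of two. Take a pure adder with $C_\Sigma=L_0$ and $\rho^2>1/2$. By (17), $\Gamma_1(r)/r\to(1-\rho^2)/\rho^2<1$ as $r\to0$. For fixed $\lambda$ and small $L_0$, the SF scheme thus achieves $\overline\lambda L_0$. Each of the four rates of [1] is at most $\rho^2L_0$, and $\overline\lambda/\rho^2$ can be made arbitrarily close to 2.

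## IV. Numerical Results

We evaluate the formulas above for $q=2$. Table I concerns the noiseless pure adder with $L_0=1$. It lists the total conferencing rate required to achieve $C_{\rm upper}$.

**Table I.** Total conferencing rate for full cooperation.

| $p$ | $C_{\rm upper}$ | Exact (Theorem 3.4) | Lower bound for DF (Theorem 3.5) | Sufficient by [1] |
|---|---|---|---|---|
| 0.01 | 0.479 | 0.042 | 0.499 | 1.042 |
| 0.05 | 0.416 | 0.167 | 0.514 | 1.167 |
| 0.11 | 0.333 | 0.333 | 0.548 | 1.333 |

Table II evaluates (19) for $p=0.11$, $\lambda=1/2$, $(L_0,L_1,L_2)=(0,1,0.3)$, and $C_{21}=0$. The cut-set bound is constant, while conferencing raises the capacity by about 70%.

**Table II.** Capacity with a conferencing link toward the weaker relay.

| $C_{12}$ | 0 | 0.05 | 0.10 | $\ge0.113$ |
|---|---|---|---|---|
| $\mathcal C(1/2)$ | 0.088 | 0.116 | 0.143 | 0.150 |
| Cut-set bound | 0.150 | 0.150 | 0.150 | 0.150 |

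## V. Conclusion

For the channels (1) and (2), we bounded the capacity from both sides by the communication cost of key generation. The bounds give the capacity under the conditions of Theorem 3.3, and the exact full-cooperation region in the binary case. The capacity remains open when all three conditions of that theorem fail, and for two-way conferencing over larger fields. The results use the uniform interference in (1), and do not cover the Gaussian channel of [1].

## Appendix A
## Proof of Lemma 3.1

Let $U_j=(\Pi,A^{j-1},B_{j+1}^m)$ and $p(\pi|\mathbf a,\mathbf b)=f(\pi,\mathbf a)g(\pi,\mathbf b)$. By independence across coordinates,

$$\begin{aligned}p(u_j|a_j,b_j)={}&p(a^{j-1})\,p(b_{j+1}^m)\;\mathbb E\big[f(\pi,a^{j},A_{j+1}^m)\,\big|\,b_{j+1}^m\big]\\&\times\mathbb E\big[g(\pi,B^{j-1},b_j^m)\,\big|\,a^{j-1}\big].\end{aligned}$$

Thus $U_j$ has product form with respect to $(A_j,B_j)$. If $g\equiv1$, then $U_j-A_j-B_j$ is a Markov chain. The chain rule, applied forward for $\mathbf A$ and backward for $\mathbf B$, gives

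$$H(\mathbf A|\mathbf B,\Pi)\le\sum_jH(A_j|B_j,U_j),\qquad H(\mathbf B|\mathbf A,\Pi)\le\sum_jH(B_j|A_j,U_j),$$

$$I(\mathbf A;\mathbf B|\Pi)=\sum_jI(A_j;\mathbf B|\Pi,A^{j-1})\ge\sum_jI(A_j;B_j|U_j).$$

Hence $\iota(\Pi)\ge\sum_j\iota(U_j)$ and $\kappa(\Pi)\le\sum_j\kappa(U_j)$. The lemma follows because $\Gamma$ and $\Gamma_1$ are convex and nondecreasing.

## Appendix B
## Proof of Lemma 3.2

Let $U$ attain $\Gamma_1(r)$. Then $I(U;B)=\kappa(U)=r$, since otherwise time sharing with a constant would reduce $\iota$. Put

$$e_2=H(B|U)=\log q-r,\qquad e_1=H(A|U)=e_2-\Gamma_1(r).$$

Fix sequences $u^m$ whose types converge to the law of $U$. Let $\mathbf E'$ have independent entries $E_j'\sim p(a|u_j)$. By the law of large numbers, $\mathbf E'$ and $\mathbf E'+\mathbf Z$ have the equipartition property, with entropy rates $e_1$ and $e_2$.

**Codebook Generation:** Let

$$\ell_1=\left\lfloor\frac{m(e_1-\delta/3)^+}{\log q}\right\rfloor,\qquad \ell_2=\left\lceil\frac{m(e_2+\delta/3)}{\log q}\right\rceil,$$

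and put $k=m-\ell_2$ and $k'=m-\ell_1$. Draw an $\ell_2\times m$ matrix $\mathbf H$ uniformly, and let $\mathbf H_1$ consist of its first $\ell_1$ rows. Choose an $m\times k$ matrix $\mathbf G$ of rank $k$ with $\mathbf{HG}=0$, and a left inverse $\mathbf G^-$. The source sends $\mathbf GW$.

**Encoding and Decoding:** Relay 2 draws $\mathbf E$ from the law of $\mathbf E'$ conditioned on $\mathbf H_1\mathbf E'=\mathbf H_1\mathbf S$. If this event has probability zero, it takes any solution of that equation. It puts $\hat{\mathbf S}=\mathbf S-\mathbf E$, which lies in $\ker\mathbf H_1$.

For (a), relay 2 sends the last $\ell_2-\ell_1$ entries of $\mathbf H\hat{\mathbf S}$; the others are zero. Relay 1 forms

$$\mathbf H\mathbf Y_1-\mathbf H\hat{\mathbf S}=\mathbf H(\mathbf E+\mathbf Z),$$

and looks for the unique sequence that has this syndrome and is typical for $\mathbf E'+\mathbf Z$. On success, it subtracts that sequence from $\mathbf Y_1$ and obtains $\mathbf GW+\hat{\mathbf S}$. The shares are

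$$K_1=\mathbf G^-(\mathbf GW+\hat{\mathbf S}),\qquad K_2=-\mathbf G^-\hat{\mathbf S}.$$

For (b), suppose that $\mathbf H_1$ has full rank. Let $\mathbf P$ be an invertible matrix that maps $\ker\mathbf H_1$ onto $\mathbb F_q^{k'}\times\{0\}^{\ell_1}$. Put $K_1=\mathbf{PY}_1$ and $K_2=-\mathbf P\hat{\mathbf S}$. Their sum determines $\mathbf GW+\mathbf E+\mathbf Z$, and the same syndrome decoder recovers $W$.

**Error Analysis:** We follow the method of [22]. Uniform random matrices form a universal hash family. By the leftover hash lemma [23] and equipartition, $(\mathbf H,\mathbf H_1\mathbf E')$ is within $o(1)$ in total variation of $\mathbf H$ together with an independent uniform vector. The same holds for $(\mathbf H,\mathbf H_1\mathbf S)$, since $\mathbf H_1$ has full rank with probability $1-o(1)$.

Applying the sampling rule of relay 2 to both pairs shows that $(\mathbf H,\mathbf E,\mathbf Z)$ is within $o(1)$ of the independent triple $(\mathbf H,\mathbf E',\mathbf Z)$. For the latter, take a typical set of size at most $2^{m(e_2+\delta/6)}$. The decoder then fails with probability at most

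$$o(1)+2^{m(e_2+\delta/6)}q^{-\ell_2}=o(1).$$

We can therefore fix $\mathbf H$, with $\mathbf H_1$ of full rank, and the randomness of relay 2, so that the error probability is at most $\delta$. The rate bounds follow from the definitions of $\ell_1$ and $\ell_2$.

## Appendix C
## Proof of Lemma 3.4

A binary symmetric test channel with crossover probability $d$ gives $\Gamma_1(r)\le h(p*d)-h(d)$. We prove the matching lower bound on $\Gamma$ through a supporting-plane inequality for the posteriors, the route proposed in [17]. By continuity, we may assume that $s=1-2d\in(0,1)$. In this appendix, information is in nats, $A,B\in\{\pm1\}$, and $\rho=1-2p$.

**Reduction to two variables:** If $U$ has product form, its posteriors are among

$$P_{x,y}(a,b)=\frac{(1+xa)(1+yb)(1+\rho ab)}{4(1+t)},\qquad t=\rho xy,\quad x,y\in[-1,1].$$

Let $\phi(z)=\frac{1+z}2\ln(1+z)+\frac{1-z}2\ln(1-z)$, so that $\phi'=\operatorname{artanh}$. Define

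$$\mu=\frac{\rho\operatorname{artanh}(\rho s)}{\operatorname{artanh}s}\in(0,1),\qquad \nu=\frac{\operatorname{artanh}(\rho s)}{s},$$

$$\mathcal L(x,y)=\phi(\mathbb EA)+\phi(\mathbb EB)-(1+\mu)D(P_{x,y}\|P_{0,0})-\nu(\mathbb E[AB]-\rho),$$

with expectations under $P_{x,y}$. We shall prove that

$$\mathcal L(x,y)\le\phi(\rho s)-\mu\phi(s). \tag{22}$$

Averaging (22) over $U$ and using (6) gives $(1-\mu)\kappa-\mu\iota\le\phi(\rho s)-\mu\phi(s)$. Thus $\kappa\ge\phi(\rho s)$ implies $\iota\ge\phi(s)-\phi(\rho s)$, which is the required bound.

**An auxiliary curve:** For $0\le u<1$, let

$$\psi(u)=\frac{\operatorname{artanh}\sqrt u}{\sqrt u}=\sum_{j\ge0}\frac{u^j}{2j+1},\qquad \tilde\psi(u)=\psi(\rho^2u),\qquad \zeta=\frac1\psi,\qquad \xi=\frac1{\tilde\psi}.$$

Kaluza's theorem [25] states that if a power series has positive log-convex coefficients and constant term 1, then its reciprocal is $1-\sum_{j\ge1}c_ju^j$ with $c_j\ge0$. It applies to $\psi$. The functions $\zeta\le\xi$ are positive and strictly decreasing, and

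$$\frac{d\xi}{d\zeta}=\frac{\sum_jjc_ju^{j-1}\rho^{2j}}{\sum_jjc_ju^{j-1}}\in(0,\rho^2]. \tag{23}$$

This is an average of the decreasing sequence $\rho^{2j}$, with weights that shift toward larger $j$ as $u$ grows. It is therefore nonincreasing in $u$, so $\xi$ is a convex function of $\zeta$. By (23), $\zeta/\xi$ decreases in $u$.

Put $\xi_*=\xi(s^2)$ and $\zeta_*=\zeta(s^2)$. Then $\nu=\rho/\xi_*$ and $\mu=\rho^2\zeta_*/\xi_*$.

**The axes and the boundary:** We have $\mathcal L(x,0)=\phi(\rho x)-\mu\phi(x)$, with derivative

$$\rho^2x\,\psi(x^2)\left(\frac{\zeta(x^2)}{\xi(x^2)}-\frac{\zeta_*}{\xi_*}\right).$$

Its maximum is at $|x|=s$, so (22) holds on the axes.

Up to an affine function of $P_{x,y}$, the function $\mathcal L$ equals $\mu H(A)+(1+\mu)H(B|A)-H(B)$. For fixed $y$, the channel from $A$ to $B$ is fixed, and either it has positive entries or $B$ is constant. Only the term $\mu H(A)$ has an unbounded derivative in $x$, and its inward slope at $x=\pm1$ is $+\infty$. By symmetry, every maximizer of $\mathcal L$ lies in the open square.

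It remains to exclude a maximizer off the axes. By symmetry, suppose that there is one with $y=\varepsilon z$, where $\varepsilon=\pm1$ and $0<z\le x<1$. Put $u=x^2$ and $v=z^2$.

**Conditions at a maximizer:** The laws $P_{x,y}$ form an exponential family with natural parameters $\operatorname{artanh}x$ and $\operatorname{artanh}y$. We use as coordinates the means

$$m_A=\frac{x+\rho y}{1+t},\qquad m_B=\frac{y+\rho x}{1+t}.$$

Then $\partial D/\partial m_A=\operatorname{artanh}x$ and $\phi'(m_A)=\operatorname{artanh}x+\operatorname{artanh}(\rho y)$. Differentiating the constant $\sum_{a,b}ab\ln P_{x,y}(a,b)$ gives

$$\frac{\partial\,\mathbb E[AB]}{\partial m_A}=-\frac{\sum_{a,b}b/P_{x,y}(a,b)}{\sum_{a,b}1/P_{x,y}(a,b)}=\frac{y-\rho x}{1-t}.$$

Hence $g_A=\nu^{-1}\partial\mathcal L/\partial m_A$ and $g_B=\nu^{-1}\partial\mathcal L/\partial m_B$ are

$$g_A=\xi_*y\tilde\psi(v)-\rho\zeta_*x\psi(u)-\frac{y-\rho x}{1-t},\qquad g_B=\xi_*x\tilde\psi(u)-\rho\zeta_*y\psi(v)-\frac{x-\rho y}{1-t}.$$

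Let $\sigma_\pm=(x\psi(u)\pm z\psi(v))/(x\pm z)$, and define $\tilde\sigma_\pm$ likewise from $\tilde\psi$. Write $[f]=(f(u)-f(v))/(u-v)$. All difference quotients are read as derivatives when $x=z$. Forming $(g_B\pm\varepsilon g_A)/(x\pm z)$, we obtain

$$\xi_*\tilde\sigma_+-\varepsilon\rho\zeta_*\sigma_+=\frac{1-\varepsilon\rho}{1-t}, \tag{24}$$

$$\xi_*\tilde\sigma_-+\varepsilon\rho\zeta_*\sigma_-=\frac{1+\varepsilon\rho}{1-t}+\varepsilon\omega, \tag{25}$$

where $\omega=0$ if $x>z$.

If $x=z$, then (25) defines $\omega$, and we claim that $\omega\ge0$. Move $(m_A,m_B)$ in the direction $(1,-\varepsilon)$. This makes $x>z$, because $m_A-\varepsilon m_B=(1-\varepsilon\rho)(x-z)/(1+t)$. The derivative of $\mathcal L$ along this path is $\nu(g_A-\varepsilon g_B)=-\nu(x-z)(\omega+o(1))$. Maximality forces $\omega\ge0$.

Define

$$w(u)=u\psi(u)\tilde\psi(u),\qquad N(u)=1-(1-u)\psi(u)=\sum_{j\ge1}\frac{2u^j}{4j^2-1},$$

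and put $\tilde N(u)=\rho^{-2}N(\rho^2u)$ and $\tau=t/(1-t)$. Direct expansion gives

$$\tilde\sigma_+\sigma_-+\sigma_+\tilde\sigma_-=2[w],\qquad \sigma_-+\sigma_+=2[w\xi],\qquad \sigma_--\sigma_+=2xz[\psi].$$

Likewise, $\tilde\sigma_-+\tilde\sigma_+=2[w\zeta]$ and $\tilde\sigma_--\tilde\sigma_+=2xz[\tilde\psi]$. Solving (24) and (25), and using $[wf]=f(u)[w]+w(v)[f]$, we find

$$[w]\,(\xi_*-\xi(u))=w(v)[\xi]+\tau[N]+\frac{\varepsilon\omega\sigma_+}{2}, \tag{26}$$

$$[w]\,(\zeta_*-\zeta(u))=w(v)[\zeta]+\tau[\tilde N]+\frac{\omega\tilde\sigma_+}{2\rho}. \tag{27}$$

Let $\chi=[\xi]/[\zeta]\in(0,\rho^2]$ and $\Delta=\xi_*-\xi(u)-\chi(\zeta_*-\zeta(u))$. Then

$$[w]\,\Delta=\tau\big([N]-\chi[\tilde N]\big)+\frac\omega2\left(\varepsilon\sigma_+-\frac\chi\rho\tilde\sigma_+\right).$$

Since $[w]>0$, $0<[\tilde N]\le[N]$, and $0<\tilde\sigma_+\le\sigma_+$, we have $\varepsilon\Delta>0$.

On the other hand, $\Delta$ is the height of $(\zeta_*,\xi_*)$ above the secant of the convex curve through the parameters $u$ and $v$. Hence $\Delta\ge0$ if $s^2\ge u$, and $\Delta\le0$ if $v\le s^2\le u$.

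**The case $\varepsilon=-1$:** The right side of (26) is negative, so $s^2>u$. Then $\Delta\ge0$, a contradiction.

**The case $\varepsilon=1$:** Now $\Delta>0$, so either $s^2<v$ or $s^2>u$.

Suppose that $s^2<v$. For $u'\in\{u,v\}$, relation (23) and $\zeta\le\xi$ give

$$\xi_*\tilde\psi(u')-1=\frac{\xi_*-\xi(u')}{\xi(u')}\le\rho\,\frac{\zeta_*-\zeta(u')}{\zeta(u')}=\rho\big(\zeta_*\psi(u')-1\big).$$

Averaging with weights proportional to $x$ and $z$ shows that the left side of (24) is at most $1-\rho$. The right side is larger, since $t>0$.

Suppose finally that $s^2>u$, so that the left side of (26) is negative. Convexity of $N$ and a comparison of coefficients give

$$[N]\ge N'(v)\ge\tfrac23\psi(v). \tag{28}$$

The function $\psi(u)\sqrt{1-u}$ is decreasing, since it equals $\eta/\sinh\eta$ at $u=\tanh^2\eta$. With $\tilde x=\rho x$ and $\tilde z=\rho z$, this yields

$$-\tilde\psi(v)[\xi]=\frac{1-\tilde\psi(v)/\tilde\psi(u)}{u-v}\le\frac{1-\sqrt{(1-\tilde x^2)/(1-\tilde z^2)}}{u-v}\le\frac{\rho^2}{2-\tilde x^2-\tilde z^2}.$$

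Moreover,

$$\tilde x(2-\tilde x^2-\tilde z^2)-2\tilde z(1-\tilde x\tilde z)=(\tilde x-\tilde z)\big(2-\tilde x(\tilde x+\tilde z)\big)\ge0.$$

Since $\tilde x\tilde z\le t$, we obtain

$$-w(v)[\xi]\le\frac{\psi(v)\,\tilde z^2}{2-\tilde x^2-\tilde z^2}\le\frac{\psi(v)\,\tilde x\tilde z}{2(1-\tilde x\tilde z)}\le\frac{\tau\psi(v)}2. \tag{29}$$

By (28) and (29), the right side of (26) is positive, again a contradiction. Every maximizer therefore lies on an axis, and (22) is proved.
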